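\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\im}{{\rm i}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Op}{{\rm Op}}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{\Large From uniform convergence to optimal rates: an eigenvalue-by-eigenvalue Weyl law for scalar symbols with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f(x,\theta)=\sum_ka_k(x)\e^{\im k\cdot\theta}$ be a real function on $\R^d\times[-\pi,\pi]^d$ with finitely many nonzero coefficients $a_k$ of H\"older class $C^\alpha$, $0<\alpha\le2$, and consider the Hermitian matrices with entries $a_{i-j}((i+j)/2n)$. If the range of $f$ is connected and there are no outliers, their sorted eigenvalues $\lambda_j$ are known to approach the monotone rearrangement $f^\dag$ uniformly. For periodic coefficients and periodic boundary conditions, we prove that
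\begin{equation}\label{star}
\max_{j=1,\ldots,n^d}|\lambda_j-f^\dag(j/n^d)|\le Cn^{-2\alpha/(\alpha+2)}\tag{$*$}
\end{equation}
in every dimension, with no assumption on the critical points of $f$. For $C^{1,1}$ coefficients the error is $O(1/n)$. The exponent is optimal on bounded subsets of $C^\alpha$, and the uniform bound \eqref{star} fails for $2\times2$ matrix-valued symbols.
On a bounded domain whose boundary has finite upper Minkowski content, with any Hermitian boundary correction of rank $O(n^{d-1})$, the corresponding upper and lower bounds hold after shifting the argument of $f^\dag$ by $O(\log^4n/n)$; this leaves out a fraction of extreme eigenvalues of the same order.
Both results come from a comparison, without remainder term, between the quantum and classical distributions of a real function with bounded Hessian. The same comparison shows that every eigenvalue of $-\hbar^2\Delta+V$ on $\R^d$, with $V$ confining and $D^2V$ bounded, lies within $C_d\hbar\|D^2V\|_\infty^{1/2}$ of its Weyl approximation.
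\end{abstract}

\section{Introduction}

When a scalar differential operator with variable coefficients is discretized by finite differences on a grid of step $1/n$ in $\R^d$, the outcome is typically, up to scaling and to corrections of small rank or small norm, a finite section of the infinite matrix
\begin{equation}\label{An}
A_n(f)=\Bigl[a_{i-j}\Bigl(\frac{i+j}{2n}\Bigr)\Bigr]_{i,j\in\Z^d},\qquad f(x,\theta)=\sum_{k\in\Z^d}a_k(x)\e^{\im k\cdot\theta}.
\end{equation}
We assume that the symbol $f$ is real, so that $A_n(f)$ is Hermitian. Constant coefficients give multilevel Toeplitz matrices. Variable coefficients were considered by Kac, Murdock, and Szeg\H o \cite{KMS}, and they provide the model example of generalized locally Toeplitz (GLT) sequences \cite{reduced,GLT,Tilli}. The eigenvalues of the finite sections are distributed like $f$, in the following sense.

\begin{definition}[\textbf{spectral distribution and monotone rearrangement}]
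Let $f$ be a real measurable function on a set $D$ of finite positive Lebesgue measure $\mu(D)$. Its distribution function and its monotone rearrangement are
\[ F_f(\lambda)=\frac{\mu\{f\le\lambda\}}{\mu(D)},\qquad f^\dag(t)=\inf\{\lambda\in\R:F_f(\lambda)\ge t\},\quad 0<t<1. \]
If $f$ is bounded, $f^\dag$ is extended to $t=0,1$ by continuity. Let $X_n$ be Hermitian matrices of size $d_n\to\infty$, and let $N(X_n,\lambda)$ be the number of eigenvalues of $X_n$ not exceeding $\lambda$. We say that $f$ describes the spectral distribution of $\{X_n\}_n$ if $N(X_n,\lambda)/d_n\to F_f(\lambda)$ at all continuity points of $F_f$.
\end{definition}

In applications such as \cite{review}, this limit is used to predict individual eigenvalues: the $j$th smallest one should satisfy
\begin{equation}\label{pred}
\lambda_j(X_n)\approx f^\dag(j/d_n).
\end{equation}
Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGM} proved that the error in \eqref{pred} tends to $0$ uniformly in $j$ for Toeplitz matrices with a bounded symbol of connected essential range; see also \cite{BBM}. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos \cite{source} obtained uniform convergence for sequences without outliers whose symbol is multivariate or matrix-valued. Their theorem covers variable coefficients. Since it starts from the limit relation alone, it cannot give a rate, and the convergence observed in \cite[Example~4.4]{source} is slow. For banded Toeplitz matrices with $d=1$, the error is $O(1/n)$ \cite[Theorem~I.2]{ZW}. Our aim is to find how accurate \eqref{pred} is when the coefficients vary.

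The usual GLT argument can be made quantitative. One cuts the grid into cubes of side $\ell$, freezes the coefficients in each cube, and replaces each block with a circulant. For $C^\alpha$ coefficients with $\alpha\le1$, this costs $O((\ell/n)^\alpha+1/\ell)$ in the eigenvalues and $O(1/\ell)$ in the relative index $j/d_n$. The resulting rate is $n^{-\alpha/(\alpha+1)}$, and the argument does not go beyond $n^{-1/2}$.

Finer information comes from semiclassical analysis, where $1/n$ plays the role of Planck's constant $\hbar$. At a noncritical value of a smooth symbol, Weyl's formula holds with relative remainder $O(\hbar)$ \cite{HR,Hormander}. Rough coefficients and many kinds of critical points are treated in \cite{BI,Ivrii}. The closest result we know is due to Zielinski \cite{Zielinski}, who estimates the remainder at a degenerate critical level of an elliptic operator through the volumes of nearby energy shells of width $\hbar$. Such a remainder cannot in general be exchanged for an error $O(\hbar)$ in the eigenvalues, because the volume may drop by a large factor from each shell to the next. At the bottom of the spectrum, on the other hand, a bound free of nondegeneracy assumptions is classical: the sharp G\aa rding inequality of Lax and Nirenberg \cite{LN} gives $A_n(f)\ge\inf f-C/n$ for banded symbols with $C^2$ coefficients.

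We show that, for scalar symbols, a two-sided bound of this kind holds for all eigenvalues.
\begin{itemize}[leftmargin=*,nolistsep]
\item The first main result (Theorem~\ref{T1}) concerns periodic boundary conditions. For $C^\alpha$ coefficients, $0<\alpha\le2$, the error in \eqref{pred} is $O(n^{-2\alpha/(\alpha+2)})$ for every $j$. The constant depends only on $d$ and on a norm of $f$, and the exponent in such a bound is optimal.
\item The second main result (Theorem~\ref{T2}) concerns banded symbols on domains with a boundary of finite upper Minkowski content. The error in the eigenvalues is the same, but the relative index is shifted by $O(\log^4n/n)$. On a connected Lipschitz domain with $C^{1,1}$ coefficients, this makes \eqref{pred} accurate to $O(\log^4n/n)$ when $j/d_n$ stays away from $0$ and $1$.
\item The third main result (Theorem~\ref{T3}) is the source of the other two. It is a local Weyl law without remainder for real functions on $\R^{2d}$ with bounded Hessian. It also yields a universal bound for all eigenvalues of Schr\"odinger operators whose potential is confining and has bounded Hessian.
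\end{itemize}
The restriction to scalar symbols is necessary: for $2\times2$ symbols, no uniform rate better than $n^{-\alpha/(\alpha+1)}$ is possible.

The proofs use several known ideas. Zelditch and Zhou \cite{ZZ} showed that the spectral measure of a coherent state is asymptotically Gaussian at a regular point of a smooth symbol. We need a non-uniform Berry--Esseen form of this fact for $C^{1,1}$ symbols, and we derive it from exponential weights \cite{CT}, a positive commutator \cite{Mourre}, and Esseen's smoothing inequality. The use of $|\nabla p|$ as a local length scale is standard in multiscale analysis \cite{Ivrii}.

Section~\ref{main} contains the statements and Section~\ref{proofs} the proofs. Section~\ref{examples} gives the examples that establish optimality, together with an application to the matrices of \cite[Example~4.4]{source}. Section~\ref{conc} lists what remains open.

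\section{Main results}\label{main}

\subsection{Notation and terminology}
We write $\mu_d$ for the Lebesgue measure in $\R^d$, $\chi_E$ for the indicator of $E$, and $\langle z\rangle=1+|z|$. Eigenvalues are numbered in increasing order. For a self-adjoint operator $A$, we set $\Pi_\lambda(A)=\chi_{(-\infty,\lambda]}(A)$. The letters $C,c$ denote positive constants that may change from line to line. Unless a statement names further parameters, they depend only on $d$.

\medskip
\noindent\textbf{Symbols and matrices.}
For $0<\alpha\le1$, $\|a\|_\alpha$ is the sum of $\|a\|_\infty$ and the H\"older seminorm of order $\alpha$ of $a:\R^d\to\mathbb C$. For $1<\alpha\le2$, we set $\|a\|_\alpha=\|a\|_\infty+\|\nabla a\|_{\alpha-1}$. Thus $\alpha=1$ means Lipschitz and $\alpha=2$ means $C^{1,1}$. For $f$ as in \eqref{An}, let
\[ \|f\|_\alpha=\sum_{k\in\Z^d}\langle k\rangle^2\|a_k\|_\alpha,\qquad \eta_n=n^{-2\alpha/(\alpha+2)}. \]
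We say that $f$ has bandwidth $\nu$ if $a_k=0$ for $\|k\|_\infty>\nu$. For a bounded set $\Omega\subset\R^d$, $A_n^\Omega(f)$ is the principal submatrix of $A_n(f)$ with indices in $\Z^d\cap n\Omega$. If the $a_k$ are $\Z^d$-periodic, $P_n(f)$ is the Hermitian matrix of size $n^d$ by which $A_n(f)$ acts on $n\Z^d$-periodic sequences.

\medskip
\noindent\textbf{Coherent states.}
For $z=(x,\xi)\in\R^{2d}$ and $u\in L^2(\R^d)$, let
\[ U_zu(y)=\e^{\im\xi\cdot(y-x/2)}u(y-x),\qquad \phi_0(y)=\pi^{-d/4}\e^{-|y|^2/2},\qquad\phi_z=U_z\phi_0,\qquad \V u(z)=(2\pi)^{-d/2}\langle u,\phi_z\rangle. \]
The map $\V:L^2(\R^d)\to L^2(\R^{2d})$ is an isometry. The anti-Wick (or Berezin--Toeplitz) operator with a polynomially bounded symbol $p$ is $\Op(p)=\V^*p\V$, defined on the Schwartz space; see \cite{Folland}. Given a real $p$ and a self-adjoint extension $A$ of $\Op(p)$, we define
\[ Q_\lambda(z)=\|\Pi_\lambda(A)\phi_z\|^2,\qquad K_\lambda=G*\chi_{\{p\le\lambda\}},\qquad G(z)=\pi^{-d}\e^{-|z|^2}. \]
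Since $G$ is the Wigner function of $\phi_0$, these are the quantum and the classical distribution functions of $p$ in the state $\phi_z$.

Whenever we bound $D^2p$, it is understood that $\nabla p$ is locally Lipschitz and that the bound holds almost everywhere. If $D^2p$ is bounded, then $\Op(p)$ is essentially self-adjoint by Nelson's commutator theorem \cite[Theorem~X.37]{RS}. Indeed, both $\Op(p)$ and its commutator with the harmonic oscillator have anti-Wick symbols that are $O(\langle z\rangle^2)$.

\subsection{Statements of the main results}

\begin{theorem}\label{T1}
Let $0<\alpha\le2$, and let $f$ be a real symbol with $\Z^d$-periodic coefficients and $\|f\|_\alpha<\infty$. Let $f^\dag$ be its monotone rearrangement on $[0,1]^d\times[-\pi,\pi]^d$. Then, for all $n\ge1$ and $j=1,\ldots,n^d$,
\[ |\lambda_j(P_n(f))-f^\dag(t)|\le C\|f\|_\alpha\,\eta_n,\qquad \frac{j-1}{n^d}\le t\le\frac j{n^d}, \]
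where $C$ depends only on $d$.
\end{theorem}

The symbol may have degenerate critical points, and it may be constant on open sets. The same is true in the next theorem, which allows a boundary.

\begin{theorem}\label{T2}
Let $0<\alpha\le2$ and $M>0$. Assume the following.
\begin{itemize}[leftmargin=*,nolistsep]
\item $\Omega\subset\R^d$ is bounded, $\mu_d(\Omega)>0$, and $\mu_d\{x:{\rm dist}(x,\partial\Omega)<t\}=O(t)$ as $t\to0$.
\item $f$ is a real symbol of bandwidth $\nu$ with $\|f\|_\alpha\le M$; $F_f$ and $f^\dag$ refer to the domain $\Omega\times[-\pi,\pi]^d$.
\item $X_n=A_n^\Omega(f)+R_n+E_n$ has size $d_n$, where $R_n,E_n$ are Hermitian, ${\rm rank}(R_n)\le Mn^{d-1}$, and $\|E_n\|\le M\eta_n$.
\end{itemize}
Then there is $C=C(d,\Omega,\nu,M)$ such that, for $n\ge C$ and $\delta_n=C\log^4n/n$,
\begin{equation}\label{levy}
F_f(\lambda-C\eta_n)-\delta_n\le\frac{N(X_n,\lambda)}{d_n}\le F_f(\lambda+C\eta_n)+\delta_n,\qquad\lambda\in\R.
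\end{equation}
In particular, if $\delta_n<j/d_n<1-\delta_n$, then
\begin{equation}\label{quant}
f^\dag(j/d_n-\delta_n)-C\eta_n\le\lambda_j(X_n)\le f^\dag(j/d_n+\delta_n)+C\eta_n.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
In Theorem~{\rm\ref{T2}}, suppose that $\alpha\ge1$ and that $\Omega$ is a connected Lipschitz domain. Then, for every fixed $\epsilon\in(0,1/2)$,
\[ \max_{\epsilon\le j/d_n\le1-\epsilon}|\lambda_j(X_n)-f^\dag(j/d_n)|=O(\eta_n+\log^4n/n). \]
\end{corollary}
\begin{proof}
Let $\epsilon/2\le s<t\le1-\epsilon/2$ and $u=\min(\max(f,f^\dag(s)),f^\dag(t))$. On $D=\Omega\times(-\pi,\pi)^d$, the function $u$ takes each of the values $f^\dag(s)$, $f^\dag(t)$ on a set of relative measure at least $\epsilon/2$. Its gradient is bounded and vanishes outside a set of relative measure at most $t-s$. The Poincar\'e inequality in $L^1(D)$ gives $f^\dag(t)-f^\dag(s)=O(t-s)$. Now apply \eqref{quant}.
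\end{proof}

\begin{remark}
Let $Y_n$ be positive definite matrices that satisfy the assumptions of Theorem~\ref{T2} with a symbol $f_1$ bounded below by a positive constant. Sylvester's law of inertia gives $N(Y_n^{-1}X_n,\lambda)=N(X_n-\lambda Y_n,0)$. Applying \eqref{levy} to $f-\lambda f_1$, uniformly for $|\lambda|\le1+\sup|f/f_1|$, we find that \eqref{levy}--\eqref{quant} hold for $Y_n^{-1}X_n$ and $f/f_1$, with $C$ depending also on $\inf f_1$.
\end{remark}

The last main result says that, after averaging against one fixed density, the quantum and classical quantiles of $p$ are uniformly close.

\begin{theorem}\label{T3}
There are $\gamma,L>0$, depending only on $d$, with the following property. Let $w$ be the probability density on $\R^{2d}$ proportional to $\exp(-\gamma|z|^{1/2})$. If $M>0$ and $p:\R^{2d}\to\R$ satisfies $\|D^2p\|\le M$, then, for every $\lambda\in\R$ and at every point of $\R^{2d}$,
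\begin{equation}\label{core}
w*K_{\lambda-LM}\le w*Q_\lambda\le w*K_{\lambda+LM}.
\end{equation}
In particular,
\begin{equation}\label{coreglobal}
\mu_{2d}\{p\le\lambda-LM\}\le(2\pi)^d\,{\rm tr}\,\Pi_\lambda(\Op(p))\le\mu_{2d}\{p\le\lambda+LM\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{C2}
Let $V:\R^d\to\R$ satisfy $\|D^2V\|\le M$ and $V(x)\to\infty$ as $|x|\to\infty$. For $\hbar>0$, define $\Lambda_j$ by $\mu_{2d}\{|\xi|^2+V(x)\le\Lambda_j\}=(2\pi\hbar)^dj$. Then
\[ |\lambda_j(-\hbar^2\Delta+V)-\Lambda_j|\le C\hbar\sqrt M,\qquad j=1,2,\ldots, \]
where $C$ depends only on $d$.
\end{corollary}
\begin{proof}
The substitution $x=\hbar^{1/2}M^{-1/4}y$ and division by $\hbar\sqrt M$ reduce the problem to $\hbar=M=1$. In this case $\Op(|\xi|^2+V)=-\Delta+d/2+\phi_0^2*V$, which differs from $-\Delta+V$ by an operator of norm at most $d$. The claim follows from \eqref{coreglobal}.
\end{proof}

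\section{Proofs of the main results}\label{proofs}

\subsection{Exponential weights}
Let $Z=(y,-\im\nabla_y)$ and $J(x,\xi)=(-\xi,x)$. The following identities are standard \cite{Folland}:
\[ \Op(\zeta\cdot z)=\zeta\cdot Z,\qquad \e^{\im\zeta\cdot Z}=U_{J\zeta}=\e^{|\zeta|^2/4}\Op(\e^{\im\zeta\cdot z}),\qquad U_\zeta^*\Op(p)U_\zeta=\Op(p(\cdot+\zeta)),\qquad|\V U_\zeta u(z)|=|\V u(z-\zeta)|. \]
We use two families of weighted norms,
\[ \|u\|_{(\zeta)}=\|\e^{\zeta\cdot z}\V u\|_{L^2},\qquad [u]_r=\|\e^{r|z|}\V u\|_{L^2}. \]
By the second identity, the law of $\zeta\cdot z$ under $|\V u|^2\dd z$ is the spectral measure of $\zeta\cdot Z$ in the state $u$, convolved with a centered Gaussian of variance $|\zeta|^2/2$. Hence $\|u\|_{(\zeta)}=\e^{|\zeta|^2/2}\|\e^{\zeta\cdot Z}u\|$. With $r_0=(2d)^{-1/2}$, we have
\begin{equation}\label{norms}
|\langle u,u'\rangle|\le\|u\|_{(\zeta)}\|u'\|_{(-\zeta)},\qquad c[u]_{r_0}\le\sup_{|\zeta|=1}\|u\|_{(\zeta)}\le[u]_1.
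\end{equation}
If $[u]_r<\infty$ for some $r>0$, then $u$ is a Schwartz function. The kernel of $\V\V^*$ has modulus $(2\pi)^{-d}\e^{-|z-z'|^2/4}$. By Schur's test, every weight $W>0$ with $|\nabla\log W|\le3$ satisfies
\begin{equation}\label{schur}
\|W\V\Op(p)u\|_{L^2}\le C\|Wp\V u\|_{L^2}.
\end{equation}
We also fix a smooth $\beta:\R^{2d}\to[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$.

\begin{lemma}\label{weights}
Let $p(z)=v\cdot z+h(z)$, where $v\in\R^{2d}$ and $h$ is real and bounded with $\|D^2h\|\le\epsilon$. Let $|\zeta|=1$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item For $t\in\R$, $\ \|\e^{\im t\Op(p)}u\|_{(\zeta)}\le\exp\bigl(\sup(-tJ\zeta\cdot\nabla p)+C\epsilon|t|\bigr)\|u\|_{(\zeta)}$.
\item If $v=0$, $p\ge0$, and $t\ge0$, then $\|\e^{-t\Op(p)}u\|_{(\zeta)}\le\e^{C\epsilon t}\|u\|_{(\zeta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded $h$, set $H_s(h)=\e^{\im s\zeta\cdot Z}\Op(h)\e^{-\im s\zeta\cdot Z}$. Its matrix elements between vectors with compact spectral support for $\zeta\cdot Z$ are entire in $s$. By \eqref{schur}, $\Op(h)$ preserves the domain of $\e^{\zeta\cdot Z}$, and $\|H_s(h)\|\le C\|h\|_\infty$ on the segment from $0$ to $-\im$. For real $s$ we have $H_s(h)=\Op(h(\cdot-sJ\zeta))$. Thus the first two derivatives of $H_s(h)$ are $H_s(-J\zeta\cdot\nabla h)$ and $H_s((J\zeta\cdot\nabla)^2h)$, also for complex $s$. Taylor's formula gives
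\[ H_{-\im}(h)=\Op(h)+\im\,\Op(J\zeta\cdot\nabla h)+E,\qquad\|E\|\le C\epsilon. \]
Summing the exponential series, we get $\e^{\zeta\cdot Z}\e^{\tau\Op(h)}u=\e^{\tau H_{-\im}(h)}\e^{\zeta\cdot Z}u$ for $\tau\in\mathbb C$. For a bounded operator $B$, the norm of $\e^B$ is at most the exponential of the upper bound of $(B+B^*)/2$. Since $\Op$ preserves inequalities, both claims follow when $v=0$. The operator $\e^{\im tv\cdot Z}=U_{tJv}$ multiplies $\|\cdot\|_{(\zeta)}$ by $\e^{-tJ\zeta\cdot v}$. The first claim for general $v$ therefore follows from Trotter's product formula and Fatou's lemma.
\end{proof}

\subsection{The spectral measure of a coherent state}
The first estimate concerns energies that the symbol does not reach near the center of the state.

\begin{lemma}[\textbf{forbidden energies}]\label{forbidden}
There is $L_0=L_0(d)>0$ with the following property. Let $r\ge1$, and let $p$ be real and bounded, with $\|D^2p\|\le1$, $|\nabla p(0)|\le4r$, and $p(z)\ge0$ for $|z|\le r$. Then $Q_{-L_0}(0)\le C\e^{-cr}$.
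\end{lemma}
\begin{proof}
For $|z|\ge r$ we have $p(z)\ge-5|z|^2$. Put $k=1+\|p\|_\infty$ and
\[ \Theta(z)=(1-\beta(z/r))\,\frac{10|z|^2}{1+|z|^2/k}. \]
Then $\Theta$ is bounded, $p+\Theta\ge0$, and $\|D^2\Theta\|\le C$ uniformly in $k$ and $r$. By Lemma~\ref{weights} and \eqref{norms}, we can fix $L_0$ so that $u(t)=\e^{-t(\Op(p+\Theta)+L_0)}\phi_0$ satisfies $[u(t)]_{r_0}\le C\e^{-t}$.

Let $A=\Op(p)$ and $\Pi=\Pi_{-L_0}(A)$. The operator $\Pi\e^{t(A+L_0)}$ is a contraction for $t\ge0$, and
\[ \frac{\dd}{\dd t}\,\Pi\e^{t(A+L_0)}u(t)=-\Pi\e^{t(A+L_0)}\Op(\Theta)u(t). \]
Integration over $(0,\infty)$ gives $\|\Pi\phi_0\|\le\int_0^\infty\|\Theta\V u(t)\|_{L^2}\,\dd t\le C\sup_{|z|\ge r/2}|z|^2\e^{-r_0|z|}$.
\end{proof}

The second estimate concerns almost linear symbols. Let $\Phi(s)=\pi^{-1/2}\int_{-\infty}^s\e^{-t^2}\dd t$. For $|v|=1$, this is the distribution function both of $v\cdot Z$ in the state $\phi_0$ and of $v\cdot z$ under $G$. We recall Esseen's inequality \cite[Section~XVI.3]{Feller}. If two finite positive measures on $\R$ of equal mass have distribution functions $F,F_0$ and Fourier transforms $\varphi,\varphi_0$, and if the second has a bounded density $F_0'$, then
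\begin{equation}\label{esseen}
\|F-F_0\|_\infty\le\frac1\pi\int_{-T}^T\frac{|\varphi(t)-\varphi_0(t)|}{|t|}\,\dd t+\frac{24\|F_0'\|_\infty}{\pi T},\qquad T>0.
\end{equation}

\begin{lemma}[\textbf{non-uniform Berry--Esseen estimate}]\label{BE}
Let $m\ge2$ and $0<\epsilon\le1$. Let $p$ be real with
\[ p(0)=0,\qquad|\nabla p(0)|=1,\qquad\|D^2p(z)\|\le\epsilon(1+\epsilon|z|)^{m-2}, \]
and let $A$ be a self-adjoint extension of $\Op(p)$. Then, for every $s\in\R$, each of the numbers
\[ Q_s(0),\qquad K_s(0),\qquad(G*\chi_{\{G*p\le s\}})(0) \]
differs from $\Phi(s)$ by at most $C\epsilon\exp(-c|s|^{1/m})$, where $C,c$ depend only on $d$ and $m$.
\end{lemma}
\begin{proof}
Write $p=v\cdot z+h$ with $v=\nabla p(0)$, and let $X=v\cdot Z$. Both $|h|$ and $|G*h|$ are at most $C\epsilon\langle z\rangle^m$. Hence the last two numbers differ from $\Phi(s)$ by at most the integral of $G$ over the set $\{|v\cdot z-s|\le C\epsilon\langle z\rangle^m\}$. The part of this set where $j\le\langle z\rangle<j+1$ has volume at most $C\epsilon j^{m+2d-1}$, and it is empty unless $|s|\le Cj^m$. Summation over $j\ge1$ settles these two cases. We treat $Q_s(0)$ in two steps.

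\medskip
\noindent{\em Step 1.} We show that
\begin{equation}\label{kolm}
\bigl|\|\Pi_s(A)\psi\|^2-\|\Pi_s(X)\psi\|^2\bigr|\le C\epsilon[\psi]_2^2,\qquad s\in\R.
\end{equation}
We may assume that $[\psi]_2=1$ and that $\epsilon$ is small. Set $\tilde h(z)=\beta(\epsilon z/c_0)h(z)$. For a small fixed $c_0>0$,
\[ |\nabla\tilde h|\le1/4,\qquad\|D^2\tilde h\|\le C\epsilon,\qquad|\tilde h(z)|\le C\epsilon|z|^2. \]
Let $\tilde A=X+\Op(\tilde h)$ and $T=r_0c_0/(16\epsilon)$. Lemma~\ref{weights} and \eqref{norms} give $[\e^{\im t\tilde A}\psi]_{r_0}\le C\e^{2|t|}$. In particular, $\e^{\im t\tilde A}\psi$ lies in the domain of $A$. Since $h-\tilde h$ vanishes for $|z|\le c_0/(2\epsilon)$, we have $\|(A-\tilde A)\e^{\im t\tilde A}\psi\|\le C\e^{2|t|-4T}$. By Duhamel's formula,
\begin{equation}\label{duh1}
\|(\e^{\im tA}-\e^{\im t\tilde A})\psi\|\le C|t|\e^{-2T},\qquad|t|\le T.
\end{equation}
Next, choose $\zeta$ with $J\zeta=v$, so that $\e^{-\im tX}=U_{t\zeta}$. For $t\ge0$, Lemma~\ref{weights} and \eqref{schur} yield
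\[ \|\e^{\im t\tilde A}\psi\|_{(\zeta)}\le\e^{-t/2},\qquad\|\Op(\tilde h)U_{t\zeta}\psi\|_{(-\zeta)}\le C\epsilon(1+t)^2\e^{-t}. \]
Duhamel's formula and \eqref{norms} now give
\begin{equation}\label{duh2}
|\langle(\e^{\im t\tilde A}-\e^{\im tX})\psi,\psi\rangle|\le\int_0^t|\langle\e^{\im\tau\tilde A}\psi,\Op(\tilde h)U_{(t-\tau)\zeta}\psi\rangle|\,\dd\tau\le C\epsilon t\e^{-t/2}.
\end{equation}
Negative times follow by complex conjugation. By \eqref{norms} we also have $|\langle\e^{\im tX}\psi,\psi\rangle|\le\e^{-|t|}$, so the spectral measure of $X$ in the state $\psi$ has density at most $1/\pi$. Inserting \eqref{duh1} and \eqref{duh2} into \eqref{esseen}, we obtain \eqref{kolm}.

\medskip
\noindent{\em Step 2.} Let $j\ge1$ and $0\le r\le3$. By \eqref{schur}, the operators $A$, $X$, and $\epsilon^{-1}(A-X)$ have norm at most $Cj^m$ from $[\,\cdot\,]_{r+1/j}$ to $[\,\cdot\,]_r$. Since $A^j-X^j=\sum_{i=0}^{j-1}A^i(A-X)X^{j-1-i}$, it follows that
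\[ [X^j\phi_0]_2\le(Cj)^{mj},\qquad\|A^j\phi_0-X^j\phi_0\|\le\epsilon(Cj)^{mj}. \]
Let $\sigma$ be the spectral measure of $A$ in the state $\phi_0$. The spectral measure of $A$ in $A^j\phi_0$ is $t^{2j}\dd\sigma(t)$, and that of $X$ in $X^j\phi_0$ is $t^{2j}\dd\Phi(t)$. By the last display and \eqref{kolm} with $\psi=X^j\phi_0$, these two measures differ by at most $\epsilon(Cj)^{2mj}$ on every interval. Integrate the monotone function $t^{-2j}$ against their difference, over $(s,\infty)$ if $s>0$ and over $(-\infty,s]$ if $s<0$. This gives
\[ |Q_s(0)-\Phi(s)|\le\epsilon(Cj)^{2mj}|s|^{-2j}. \]
For large $|s|$, take $j=\lfloor c|s|^{1/m}\rfloor$. For bounded $s$, use \eqref{kolm} with $\psi=\phi_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
Shifting the energy produces a surplus near a level set of $p$. We show that each unit ball centered on that set has enough surplus to pay for the errors at all points closest to it.

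\begin{proof}[Proof of Theorem~{\rm\ref{T3}}]
We first assume that $p$ is bounded. By scaling, take $M=1$. The lower bound in \eqref{core} follows from the upper bound for $-p$, after increasing $L$. Translating $p$, subtracting a constant, and renaming $L$, we see that it suffices to prove
\begin{equation}\label{goal}
\int wD\ge0,\qquad D=K_L-Q_{-L},
\end{equation}
for some $L=L(d)\ge L_0$. If $\Gamma=\{p=0\}$ is empty, then either $Q_{-L}=0$ or $K_L=1$ everywhere, and \eqref{goal} is clear. Otherwise, let $\rho(z)={\rm dist}(z,\Gamma)$ and $R(z)=|\nabla p(z)|$.

\medskip
\noindent{\em Step 1.} There are $C_1,c_1>0$, independent of $L$, such that
\begin{equation}\label{deficit}
D\ge-\frac{C_1\exp(-c_1\rho^{1/2})}{1+R}.
\end{equation}
Suppose that $R\ge2(1+\rho)$ at $z$. Lemma~\ref{BE} applies to $(p(z+\cdot)-p(z))/R$ with $m=2$ and $\epsilon=1/R$. Put $s=-p(z)/R$. The function $p$ does not change sign in the ball of radius $\rho$ about $z$, and it vanishes somewhere on the boundary of that ball. Taylor's formula gives $\bigl||p(z)|-R\rho\bigr|\le\rho^2/2$, so $\rho/2\le|s|\le2\rho$. Since $D\ge K_0-Q_0$, the bound \eqref{deficit} follows.

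Suppose instead that $R<2(1+\rho)$. It is enough to show that $D\ge-C\e^{-c\rho}$, and we may assume $\rho\ge1$. If $p(z)<0$, then $K_L(z)\ge1-C\e^{-\rho}$. If $p(z)>0$, then $Q_{-L}(z)\le C\e^{-c\rho}$ by Lemma~\ref{forbidden} with $r=\rho$.

\medskip
\noindent{\em Step 2.} For every $\rho_0\ge1$ there is $L=L(d,\rho_0)\ge L_0$ such that
\begin{equation}\label{surplus}
D\ge\frac1{2(1+R)}\quad\mbox{wherever }\rho\le\rho_0.
\end{equation}
If $R\ge2(1+\rho_0)$, then $|s|\le2\rho_0$, and Lemma~\ref{BE} gives
\[ D\ge\Phi(s+L/R)-\Phi(s)-\frac CR\ge\frac{c(\rho_0)\min(L,R)-C}R. \]
This is at least $1/R$ when both $L$ and $R$ exceed some $R_0=R_0(d,\rho_0)\ge2(1+\rho_0)$. If $R\le R_0$, then $|p(z')|\le C(d,\rho_0)\langle z'-z\rangle^2$ for all $z'$. Hence $\|\Op(p)\phi_z\|^2$ and $(G*p^2)(z)$ are bounded in terms of $d$ and $\rho_0$. By Chebyshev's inequality, $D\ge1/2$ for large $L$.

\medskip
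\noindent{\em Step 3.} Set $\gamma=\min(1,c_1/2)$. Let $\{z_i\}$ be a maximal $1$-separated subset of $\Gamma$, and let $w_i=w(z_i)/(1+R(z_i))$. Then $\sum_iw_i<\infty$. For all $z,z'$,
\[ w(z)\le w(z')\exp(\gamma|z-z'|^{1/2}),\qquad1+R(z')\le(1+R(z))\langle z-z'\rangle. \]
The balls of radius $1/2$ about the $z_i$ are disjoint, so \eqref{surplus} gives $\int_{\{\rho\le\rho_0\}}wD\ge c_2\sum_iw_i$. Every $z$ with $\rho(z)>\rho_0$ satisfies $\rho_0<|z-z_i|\le\rho(z)+1$ for some $i$. By \eqref{deficit},
\[ \int_{\{\rho>\rho_0\}}wD\ge-C_2\sum_iw_i\int_{|z|>\rho_0}\langle z\rangle\exp\bigl(-\tfrac12c_1|z|^{1/2}\bigr)\dd z. \]
The constants $c_2,C_2$ depend only on $d$. Choose $\rho_0$ so that the last integral is at most $c_2/C_2$, and then choose $L$ as in Step~2. This proves \eqref{goal}.

\medskip
For unbounded $p$, apply the result to $p_k=\beta(\cdot/k)p$, which satisfies $\|D^2p_k\|\le CM$ for large $k$. We have $\Op(p_k)\to\Op(p)$ on the Schwartz space, and hence in the strong resolvent sense. The probability distributions in \eqref{core} therefore converge weakly, and \eqref{core} passes to the limit with $CL$ in place of $L$. Finally, \eqref{coreglobal} is the integral of \eqref{core} over $\R^{2d}$.
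\end{proof}

\subsection{From phase space to the lattice}
By a \emph{family} $b=\{b_k\}_{k\in\Z^d}$ we mean continuous functions on $\R^d$ with $b_{-k}=\overline{b_k}$, such that either $\sum_k\|b_k\|_\infty<\infty$, or all the $b_k$ are affine and only finitely many are nonzero. For $y\in\R^d$, the matrix
\[ B^y=\Bigl[b_{i-j}\Bigl(y+\frac{i+j}2\Bigr)\Bigr]_{i,j\in\Z^d} \]
defines a self-adjoint operator on $\ell^2(\Z^d)$. In the affine case, this follows from Nelson's commutator theorem with comparison operator ${\rm diag}(1+|i|^2)$. We introduce the local counting functions
\[ q^b_\lambda(y)=\Pi_\lambda(B^y)_{00},\qquad\kappa^b_\lambda(y)=(2\pi)^{-d}\mu_d\Bigl\{\theta\in[-\pi,\pi]^d:\sum_kb_k(y)\e^{\im k\cdot\theta}\le\lambda\Bigr\}. \]
Note that $\Pi_\lambda(B^y)_{ii}=q^b_\lambda(y+i)$. Let $g_\ell(y)=(\pi\ell^2)^{-d/2}\e^{-|y|^2/\ell^2}$.

\begin{lemma}\label{dictionary}
Let $\tilde b$ be a family and $\ell\ge1$. Set
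\[ p(x,\xi)=\sum_k\tilde b_k(\ell x)\e^{-\im k\cdot\xi/\ell},\qquad b_k=\e^{-|k|^2/4\ell^2}g_\ell*\tilde b_k. \]
Then $\Op(p)$ has a self-adjoint extension for which $Q_\lambda$, $K_\lambda$, and $G*\chi_{\{G*p\le\lambda\}}$ are $2\pi\ell\Z^d$-periodic in $\xi$. Their means over $\xi$ are, respectively,
\[ (g_\ell*q^b_\lambda)(\ell x),\qquad(g_\ell*\kappa^{\tilde b}_\lambda)(\ell x),\qquad(g_\ell*\kappa^b_\lambda)(\ell x). \]
\end{lemma}
\begin{proof}
A Gaussian integration shows that the unitary dilation by $\ell$ transforms $\Op(p)$ into the operator $u\mapsto\sum_kb_k(\cdot-k/2)u(\cdot-k)$. On each coset $y+\Z^d$ this operator acts as $B^y$, so the direct integral of the $B^y$ over $y\in[0,1)^d$ is a self-adjoint extension. Up to a phase, the dilation transforms $\phi_{(x,\xi)}$ into $u(y)=g_\ell(y-\ell x)^{1/2}\e^{\im\xi\cdot y/\ell}$. Hence
\[ Q_\lambda(x,\xi)=\int_{[0,1)^d}\sum_{i,j}\Pi_\lambda(B^y)_{ij}\,u(y+j)\overline{u(y+i)}\,\dd y. \]
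Averaging over $\xi$ removes the terms with $i\ne j$ and gives the first formula. The other two follow from Fubini's theorem, because $(G*p)(x,\xi)=\sum_kb_k(\ell x)\e^{-\im k\cdot\xi/\ell}$.
\end{proof}

Given $f$ and $n$, we write $\kappa_\lambda$, without superscript, for the function associated with the family $\{a_k(\cdot/n)\}$. The length $\ell_n=n^{\alpha/(\alpha+2)}$ is chosen so that
\[ \ell_n^{-2}=(\ell_n/n)^\alpha=\eta_n\ge n^{-\min(\alpha,1)}. \]

\begin{lemma}[\textbf{local law on the lattice}]\label{local}
Let $f$ be real with $\|f\|_\alpha\le M$. There are a family $b$ and an even probability density $\omega$ on $\R^d$ with the following properties.
\begin{enumerate}[leftmargin=*,nolistsep]
\item $\sum_k(\|b_k-a_k(\cdot/n)\|_\infty+\|\nabla b_k\|_\infty)\le CM\eta_n$. Each $b_k$ is a multiple of a convolution of $a_k(\cdot/n)$, and $\|b_k\|_\infty\le\|a_k\|_\infty$.
\item $\int_{|y|>t\ell_n}\omega\le C\exp(-ct^{1/2})$ for $t>0$.
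\item $\omega*\kappa_{\lambda-CM\eta_n}\le\omega*q^b_\lambda\le\omega*\kappa_{\lambda+CM\eta_n}$ for all $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use Lemma~\ref{dictionary} with $\ell=\ell_n$ and $\tilde b_k=g_\ell*a_k(\cdot/n)$. Since $g_\ell$ is even, the usual estimates for mollifiers give
\[ \|\tilde b_k-a_k(\cdot/n)\|_\infty+\|\nabla\tilde b_k\|_\infty+\ell^2\|D^2\tilde b_k\|_\infty\le C\|a_k\|_\alpha\eta_n. \]
Together with $\ell^{-2}=\eta_n$, this implies the first property and $\|D^2p\|\le CM\eta_n$. Apply \eqref{core} and average over $\xi$. Since $\kappa_{\lambda-CM\eta_n}\le\kappa^{\tilde b}_\lambda\le\kappa_{\lambda+CM\eta_n}$, we obtain the third property, where $\omega$ is the convolution of $g_\ell$ with $\ell^{-d}\int w(\cdot/\ell,\xi)\,\dd\xi$. This density has the second property.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}
\begin{proof}[Proof of Theorem~{\rm\ref{T1}}]
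By scaling, take $\|f\|_\alpha=1$. The family $b$ of Lemma~\ref{local} is $n\Z^d$-periodic. For $y\in[0,1)^d$ and $\vartheta\in[0,2\pi/n)^d$, replace $b_k$ with $\e^{\im k\cdot\vartheta}b_k$ in $B^y$, and let $B^{y,\vartheta}$ be the action of the result on $n\Z^d$-periodic sequences. By the Floquet--Bloch decomposition, $\int_{[0,n)^d}q^b_\lambda$ is the mean of $N(B^{y,\vartheta},\lambda)$ over $y$ and $\vartheta$. The first property in Lemma~\ref{local} gives $\|B^{y,\vartheta}-P_n(f)\|\le C\eta_n$. By Weyl's perturbation theorem,
\[ \int_{[0,n)^d}q^b_{\lambda-C\eta_n}\le N(P_n(f),\lambda)\le\int_{[0,n)^d}q^b_{\lambda+C\eta_n}. \]
Convolution with $\omega$ preserves integrals over a period, and $\int_{[0,n)^d}\kappa_\lambda=n^dF_f(\lambda)$. The third property therefore yields
\[ F_f(\lambda-C\eta_n)\le n^{-d}N(P_n(f),\lambda)\le F_f(\lambda+C\eta_n),\qquad\lambda\in\R. \]
Passing to quantiles, we get $|\lambda_{\lceil tn^d\rceil}(P_n(f))-f^\dag(t)|\le C\eta_n$ for $0<t<1$. The endpoint values of $t$ follow because $f^\dag$ is continuous, the essential range of $f$ being connected \cite[Lemma~3.2]{source}.
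\end{proof}

\subsection{Finite sections}
For a finite set $S\subset\Z^d$, let $|\partial S|$ be the number of nearest-neighbor edges joining $S$ to its complement, and let $\hat S=S+[0,1)^d$. Then
\begin{equation}\label{BV}
\|\chi_{\hat S}-\chi_{\hat S+y}\|_{L^1}\le C|y|\,|\partial S|.
\end{equation}
We write $B_S$ for the principal submatrix of $B$ with indices in $S$.

\begin{lemma}\label{cut}
Let $B$ be a self-adjoint matrix on $\ell^2(\Z^d)$ of bandwidth $\nu$, with $|B_{ij}|\le M$ for $i\in S$. Then, for $n\ge2$,
\[ N(B_S,\lambda)\le\sum_{i\in S}\Pi_{\lambda+1/n}(B)_{ii}+C|\partial S|\log n,\qquad C=C(d,\nu,M). \]
\end{lemma}
\begin{proof}
Let $B'$ be obtained from $B$ by deleting the entries that couple $S$ with its complement. Both the rank and the trace norm of $B-B'$ are at most $C|\partial S|$. Fix a smooth $F:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and let $F_j(t)=F(2^j(t-\lambda))$. For $j_0=\lceil\log_2n\rceil$, we have $N(B_S,\lambda)\le\sum_{i\in S}F_{j_0}(B')_{ii}$ and $F_{j_0}(B)\le\Pi_{\lambda+1/n}(B)$. It remains to bound the trace norm of $F_{j_0}(B)-F_{j_0}(B')$.

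The Fourier transform of $F'$ is integrable, and $\|\e^{\im tB}-\e^{\im tB'}\|_{\rm tr}\le|t|\,\|B-B'\|_{\rm tr}$. Thus $\|F_0(B)-F_0(B')\|_{\rm tr}\le C|\partial S|$. Next, $F(2t)-F(t)$ is smooth with compact support, so it has an expansion
\[ F(2t)-F(t)=\sum_{k\in\Z}s_k\Bigl(\frac{t-\im}{t+\im}\Bigr)^k,\qquad\sum_k|ks_k|<\infty. \]
The Cayley transforms of $2^j(B-\lambda)$ and $2^j(B'-\lambda)$ are unitary, and their difference has rank at most $C|\partial S|$. Their $k$th powers therefore differ by at most $C|k|\,|\partial S|$ in trace norm. Each of the $j_0$ increments $F_{j+1}-F_j$ thus contributes at most $C|\partial S|$.
\end{proof}

\subsection{Affine coefficients}
Lemma~\ref{local} does not resolve lengths below $\ell_n$, so it cannot be used next to the boundary. On such lengths, however, the coefficients are affine up to $O(\eta_n)$. For affine coefficients we have an estimate at all scales, with no shift in the energy.

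\begin{lemma}\label{affine}
Let $b$ be an affine family of bandwidth $\nu$. For all $\lambda\in\R$, $\ell\ge1$, and finite nonempty $S\subset\Z^d$,
\[ \|g_\ell*(q^b_\lambda-\kappa^b_\lambda)\|_\infty\le\frac{C\log(2\ell)}\ell,\qquad\biggl|\int_{\hat S}(q^b_\lambda-\kappa^b_\lambda)\biggr|\le C|\partial S|\log^2(2|S|), \]
where $C$ depends only on $d$ and $\nu$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{dictionary} with $\tilde b_k=\e^{|k|^2/4\ell^2}b_k$. This reproduces the family $b$, because convolution with $g_\ell$ fixes affine functions. If $p$ is constant, then $q^b_\lambda=\kappa^b_\lambda$. Otherwise, fix $x_0$ and put $v(\theta)=\nabla p(x_0,\ell\theta)$. There is a nonzero vector-valued polynomial $\Psi$, of degree at most $2\nu$ in each variable, such that
\[ \Psi(\e^{\im\theta_1},\ldots,\e^{\im\theta_d})=\e^{\im\nu(\theta_1+\ldots+\theta_d)}v(\theta). \]
Evaluating at this point, define for almost every $\theta$
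\[ \tau(\theta)=1+\max_{\sigma\ne0}\bigl(|\partial^\sigma\Psi|/|\Psi|\bigr)^{1/|\sigma|}, \]
where $\sigma$ runs over multi-indices and $|\sigma|$ is the order of $\partial^\sigma$.

If $\tau>1+t$, then $|\partial_jH|>t|H|$ for some $j$ and some derivative $H$, possibly of order zero, of a component of $\Psi$. With the other variables fixed, this forces $\e^{\im\theta_j}$ to lie within $2\nu/t$ of one of at most $2\nu$ roots. Hence
\begin{equation}\label{cartan}
\mu_d\{\theta\in[-\pi,\pi]^d:\tau(\theta)>t\}\le C/t,\qquad t>0.
\end{equation}
Taylor's formula for $\Psi$ gives $|D^jv(\theta+\theta')|\le C|v(\theta)|\tau^j(1+\tau|\theta'|)^{2\nu d}$ for $j=1,2$, where $\tau=\tau(\theta)$. Since $p$ is affine in $x$, for $z=(x,\xi)$ we obtain
\[ \|D^2p((x_0,\ell\theta)+z)\|\le C\Bigl(\frac{|Dv|}\ell+\frac{|x|\,|D^2v|}{\ell^2}\Bigr)(\theta+\xi/\ell)\le C|v(\theta)|\,\frac\tau\ell\Bigl(1+\frac\tau\ell|z|\Bigr)^{2\nu d+1}. \]
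After translation and normalization, Lemma~\ref{BE} applies with $m=2\nu d+3$ and $\epsilon=C\tau/\ell$, provided that $\epsilon\le1$. In all cases, $Q_\lambda$ and $G*\chi_{\{G*p\le\lambda\}}$ differ at $(x_0,\ell\theta)$ by at most $C\min(1,\tau/\ell)$. Averaging over $\theta$ and using \eqref{cartan}, we get the first estimate.

For the second, put $r_j=2^{j/2}$, so that $g_{r_j}*g_{r_j}=g_{r_{j+1}}$. Let $j_0$ be the least $j\ge0$ with $r_j\ge|S|$. Then
\[ \chi_{\hat S}=(\chi_{\hat S}-g_1*\chi_{\hat S})+\sum_{j=0}^{j_0-1}g_{r_j}*(\chi_{\hat S}-g_{r_j}*\chi_{\hat S})+g_{r_{j_0}}*\chi_{\hat S}. \]
Integrate against $q^b_\lambda-\kappa^b_\lambda$, which is bounded by $1$. By \eqref{BV}, $\|\chi_{\hat S}-g_r*\chi_{\hat S}\|_{L^1}\le Cr|\partial S|$. The first term thus contributes at most $C|\partial S|$. By the first estimate, the $j$th summand contributes at most $C(1+j)|\partial S|$, and the last term at most $C\log(2|S|)$.
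\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
\begin{proof}[Proof of Theorem~{\rm\ref{T2}}]
Constants now depend on $d,\Omega,\nu,M$, and $n$ is large. By interlacing and Weyl's perturbation theorem, we may take $R_n=E_n=0$. Write $A=A_n(f)$, $\eta=\eta_n$, $\ell=\ell_n$, and $S=\Z^d\cap n\Omega$. For $1\le r\le n$, the $r$-neighborhood of $n\partial\Omega$ has volume at most $Crn^{d-1}$. Consequently,
\begin{equation}\label{geom}
|\partial S|+\mu_d(\hat S\triangle n\Omega)\le Cn^{d-1}.
\end{equation}

We shall use Lemma~\ref{cut} in the following form. Let $S'$ be finite, and let $b$ be a family of bandwidth $\nu$ with $|b_k(y)-a_k(y/n)|\le C\eta$ whenever $y$ is within distance $(\nu+1)\sqrt d$ of $S'$. Then $\|B^y_{S'}-A_{S'}\|\le C\eta$ for $y\in[0,1)^d$. Applying the lemma to $B^y$ and integrating over $y$, we get
\begin{equation}\label{section}
N(A_{S'},\lambda)\le\int_{\hat S'}q^b_{\lambda+C\eta}+C|\partial S'|\log n.
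\end{equation}

\noindent{\em Step 1: the interior.} Take $b$ and $\omega$ from Lemma~\ref{local}. Choose an integer $r$ with $\ell+d\le r\le C\ell\log^2n$ and $\int_{|y|>r}\omega\le1/n$. Tile $\Z^d$ by cubes of side $r$, and let $S_0$ be the union of the cubes whose distance from the complement of $n\Omega$ exceeds $2r$. At most $C(n/r)^{d-1}$ cubes contribute to the boundary of $S_0$, so $|\partial S_0|\le Cn^{d-1}$.

Fix $\lambda$, and let $C_1\eta$ be the shift in \eqref{section} for this family. By Lemma~\ref{local}, for a suitable $C_2$ the function
\[ I(y)=\int_{\hat S_0+y}(q^b_{\lambda+C_1\eta}-\kappa_{\lambda+C_2\eta}) \]
satisfies $\int\omega I\le0$. Since $|I|\le Cn^d$, there is $y$ with $|y|\le r$ and $I(y)\le Cn^{d-1}$. Set $S_1=S_0+\lfloor y\rfloor\subseteq S$. From \eqref{section} and \eqref{BV},
\begin{equation}\label{interior}
N(A_{S_1},\lambda)\le\int_{\hat S_1}\kappa_{\lambda+C\eta}+Cn^{d-1}\log n.
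\end{equation}

\noindent{\em Step 2: the boundary layer.} The set $S\setminus S_1$ lies within distance $Cr$ of $n\partial\Omega$. A tiling by cubes of side $\lceil\ell\rceil$ splits it into nonempty pieces $S_2,\ldots,S_m$, whose number is at most $Crn^{d-1}/\ell^d$. Therefore
\begin{equation}\label{perim}
\sum_{i=1}^m|\partial S_i|\le|\partial S|+2|\partial S_0|+Crn^{d-1}/\ell\le Cn^{d-1}\log^2n.
\end{equation}
For each $i\ge2$, replace $a_k(\cdot/n)$ with its Taylor polynomial at a point of $S_i$, of degree $1$ if $\alpha>1$ and of degree $0$ otherwise. This gives an affine family, and the error within distance $C\ell$ of $S_i$ is at most $C(\ell/n)^\alpha=C\eta$. By \eqref{section} and Lemma~\ref{affine},
\begin{equation}\label{layer}
N(A_{S_i},\lambda)\le\int_{\hat S_i}\kappa_{\lambda+C\eta}+C|\partial S_i|\log^2n.
\end{equation}

\noindent{\em Step 3: summation.} The matrix $A_S$ differs from the direct sum of the $A_{S_i}$ by a matrix of rank at most $C\sum_i|\partial S_i|$. Combining \eqref{geom} and \eqref{interior}--\eqref{layer}, we find
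\[ N(A_S,\lambda)\le\int_{n\Omega}\kappa_{\lambda+C\eta}+Cn^{d-1}\log^4n=n^d\mu_d(\Omega)F_f(\lambda+C\eta)+Cn^{d-1}\log^4n. \]
Since $d_n=n^d\mu_d(\Omega)+O(n^{d-1})$, this is the upper bound in \eqref{levy}. The lower bound follows by applying the upper bound to $-f$ and increasing $C$. To obtain \eqref{quant}, use the upper bound with $\lambda=\lambda_j(X_n)$ and the lower bound with $\lambda=f^\dag(j/d_n+\delta_n)+C\eta$.
\end{proof}

\section{Examples}\label{examples}
In the first two examples the symbols depend on $n$, but their norms remain bounded. This is what is needed to test estimates that are uniform in $\|f\|_\alpha$.

\begin{example}[\textbf{the exponent is optimal}]
Fix $0<\alpha\le2$. Let $m=\lceil n^{2/(\alpha+2)}\rceil$, $\varphi=2\pi m/n$, $\sigma=(1-\cos\varphi)/2$, and
\[ f(x,\theta)=2-2\cos\theta_1+\sigma\cos(2\pi mx_1). \]
As $n\to\infty$, we have $\sigma\asymp\eta_n$ and $\|f\|_\alpha=O(1+\sigma m^\alpha)=O(1)$. The positive sequence $u_i=1-\frac14\cos(\varphi i_1)$ satisfies
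\[ (A_n(f)u)_i=-\frac\sigma4\cos^2(\varphi i_1)\ge-\frac\sigma3u_i. \]
The off-diagonal entries are nonpositive. Gershgorin's theorem, applied after conjugation by ${\rm diag}(u)$, shows that all eigenvalues of $P_n(f)$ and $A_n^\Omega(f)$ are at least $-\sigma/3$. On the other hand, $f\le-2\sigma/3$ whenever $\cos(2\pi mx_1)\le-5/6$ and $\theta_1^2\le\sigma/6$. For large $n$, it follows that
\[ \lambda_1-f^\dag(t)\ge\sigma/3,\qquad0\le t\le c\sqrt\sigma. \]
Since $\delta_n=o(\sqrt\sigma)$, the term $\eta_n$ cannot be replaced with $o(\eta_n)$ in Theorem~\ref{T1} or in Theorem~\ref{T2}.
\end{example}

\begin{example}[\textbf{matrix-valued symbols}]\label{block}
Let $d=1$, $m=\lceil n^{1/(\alpha+1)}\rceil$, $\varphi=2\pi m/n$, $\sigma=\sin\varphi$, and
\[ f(x,\theta)=\begin{bmatrix}\sin\theta&\sigma\e^{4\pi\im mx}\\\sigma\e^{-4\pi\im mx}&-\sin\theta\end{bmatrix}. \]
Now $\sigma\asymp n^{-\alpha/(\alpha+1)}$, and the coefficients are bounded in $C^\alpha$. All eigenvalues of $f(x,\theta)$ have modulus at least $\sigma$. For $\theta\in2\pi\Z/n$, the sequences $j\mapsto(c_1\e^{-\im j(\theta-\varphi)},c_2\e^{-\im j(\theta+\varphi)})$ form an invariant subspace of $P_n(f)$, on which the eigenvalues are
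\[ -\sigma\cos\theta\pm\sqrt{\sigma^2+\cos^2\varphi\sin^2\theta}. \]
For $|\theta|\le\sigma/2$, the larger one lies in $[0,\sigma/4]$. Thus at least $c\sigma n$ eigenvalues lie at distance at least $3\sigma/4$ from every eigenvalue of the symbol. Since $\eta_n+\delta_n=o(\sigma)$, neither Theorem~\ref{T1} nor Theorem~\ref{T2} extends to $2\times2$ symbols. For $\alpha\le1$, the elementary rate described in the introduction is therefore optimal in the block case.
\end{example}

\begin{example}[\textbf{finite differences}]
Let $X_n$ be the $n\times n$ central difference matrix of $-(a(x)u')'$ on $(0,1)$ with Dirichlet conditions, normalized as in \cite[Example~4.4]{source}. Assume that $a\ge0$ is of class $C^{1,1}$ on $[0,1]$. This includes the three coefficients tested there, one of which vanishes at an endpoint. With $f=a(x)(2-2\cos\theta)$, the matrix $X_n$ differs from $A_{n+1}^{(0,1)}(f)$ by $O(n^{-2})$ in norm. By Corollary~\ref{C1}, the error in \eqref{pred} is $O(\log^4n/n)$ for $\epsilon\le j/n\le1-\epsilon$.

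We can also bound the error for all $j$. Let $0\le u<u'\le4\max a$ and $\Delta=4\max a-u$. With constants depending on $a$, the set of $x$ where $4a(x)\ge u+\Delta/2$ has measure at least $c\Delta$. For these $x$, the function $f(x,\cdot)$ sweeps the interval $(u,(u+u')/2)$ with $|\partial_\theta f|^2=f(4a-f)\le C\Delta$. Hence
\[ \mu_2\{u<f<u'\}\ge c\sqrt\Delta\,(u'-u)\ge c(u'-u)^{3/2}, \]
so $f^\dag$ is H\"older continuous with exponent $2/3$. The spectrum of $X_n$ lies in $[f^\dag(0),f^\dag(1)]$ \cite[Example~4.4]{source}. Using this inclusion for the extreme eigenvalues and \eqref{quant} for the others, we obtain
\[ \max_{j=1,\ldots,n}|\lambda_j(X_n)-f^\dag(j/n)|=O(n^{-2/3}\log^{8/3}n). \]
\end{example}

\section{Conclusions}\label{conc}
For real scalar symbols with $C^\alpha$ coefficients and periodic boundary conditions, the uniform convergence established in \cite{source} takes place, with respect to $f^\dag$, at the optimal rate $n^{-2\alpha/(\alpha+2)}$. For $\alpha=2$, this extends the sharp G\aa rding inequality from the smallest eigenvalue to all eigenvalues. In probabilistic terms, it bounds the $\infty$-Wasserstein distance between the empirical spectral measure and the law of the symbol. For banded symbols on the domains of Theorem~\ref{T2}, the L\'evy distance between these two measures is $O(\eta_n+\log^4n/n)$, which is optimal for $\alpha<2$.

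Three questions remain open. We do not know whether the factor $\log^4n$ can be removed. We have not determined the best rate for the extreme eigenvalues in the presence of a boundary. Finally, for matrix-valued symbols with $1<\alpha\le2$, Example~\ref{block} gives only a lower bound for the error.

\end{document}
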